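# Hidden Rules That Harm No Group in Expectation: Strategic Learning and Minkowski's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

When a scoring rule is secret and agents estimate it from their peers, a rule chosen for their benefit can lower the true quality of an entire group. We ask what a principal can guarantee while knowing nothing about the groups' information or costs. We study linear rules in dimension $d\ge2$. For a fixed ground truth, no useful guarantee is possible. For a ground truth drawn from a known integrable prior, we characterize the policies that harm no group *in expectation*: they harm no fully informed group, and an associated vector measure is a gradient.

Such a policy can induce positive improvement exactly when the prior gives positive mass to every open half-space through the origin. For a centered prior with a density, it suffices to deploy the point of a fixed convex body that is most aligned with the ground truth. The body solves Minkowski's problem for the prior, and no other shape containing the origin in its interior works.

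For symmetric full-dimensional priors, we find one harmless policy that is best for all quadratic-cost groups at once. For these priors, protecting arbitrary costs rather than only quadratic ones reduces those groups' improvement by a worst-case factor of $\Theta(\sqrt d)$. The results rest on a description of peer learning itself: aggregate responses are convex gradients plus divergence-free fields, and every smooth, strongly convex instance vanishing at the origin occurs.

## 1 Introduction

Lenders, employers and universities evaluate people with scoring rules, and people invest effort to score well. The rules are seldom public. An applicant has to work out what is rewarded from the experiences of people she knows, so different communities respond to different estimates of the same rule.

Bechavod, Podimata, Wu and Ziani [4] modeled this by letting each group learn the projection of the rule onto the subspace spanned by its members' features. They showed that the welfare-maximizing rule can make a group worse. They proposed do-no-harm and equal improvement as objectives, and studied them for quadratic costs and a principal who knows, or learns, the groups.

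A principal, however, rarely knows who talks to whom. Every applicant may have her own circle of peers, and her efforts may have nonlinear side effects that neither party has measured. This leads to our question: *can a hidden rule be chosen so that all groups benefit, whatever they observe and whatever their costs?*

### 1.1 Our Work

We keep the peer-learning model of [4], in dimension $d\ge2$, and allow general costs. The principal commits to a *policy* mapping the ground truth to a deployed rule. The policy is *harmless* if every possible group has nonnegative improvement in expectation over a known prior on the ground truth. Some such averaging is unavoidable, since under a point-mass prior every harmless policy gives every group zero improvement.

**Responses of Peer Learners.** Under transparency, a population's response is the gradient of a convex function. Peer learning adds a divergence-free field. For smooth responses with a strongly convex gradient part, that field is arbitrary. For quadratic costs, we determine exactly which responses arise under each bound on the condition number (Sec. 3).

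**Do-No-Harm for Every Group.** Our main result characterizes harmless policies and the priors under which they can induce improvement. For a centered prior with a density, there is a deterministic solution
$$w=\arg\max_{w'\in K}\langle w^\star,w'\rangle ,$$
where $w^\star$ is the ground truth and $K$ is a convex body whose surface area measure is determined by the prior. The shape of $K$ is unique. In particular, for such priors, deploying the normalized ground truth is harmless only if $K$ is a ball. The guarantee also covers ridge regression on finitely many noisy scores and any monotone response (Sec. 4.1).

**Equality and Optimality.** Under every harmless policy, groups with the same isotropic quadratic cost and subspaces of equal dimension improve equally, regardless of their overlap (Sec. 4.2). For symmetric full-dimensional priors, one harmless policy is best for all quadratic-cost groups. It delivers at least a $1/\sqrt d$ fraction of what is possible when only quadratic-cost groups must be protected. For some priors, no harmless policy delivers more than a $\sqrt{3/d}$ fraction (Sec. 4.3).

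**Priors With Nonzero Mean.** Suppose the prior is full-dimensional, its mean has norm below one, and agents use the published mean as their default rule. We give a policy under which every group with some information and a smooth, strongly convex cost with bounded Hessian strictly gains in expectation from peer learning, even after paying for effort (Sec. 4.4).

### 1.2 Related Work

Three lines of work are relevant. The first studies strategic learning without transparency. Ghalme et al. [14] measure the cost of opacity to the principal, Jagadeesan et al. [16] study noisy perceptions of the rule, and Cohen et al. [7] study disclosure to Bayesian agents. Closest to us, besides [4], are Avasarala et al. [3], who compute disparities under noisy signals, and Efthymiou et al. [11], who bound the cost of fairness constraints under peer learning. These three papers use quadratic costs and state results in terms of given groups' parameters. To our knowledge, policies that protect all subspaces and all costs have not been characterized before.

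We use none of the sufficient conditions for do-no-harm in [4]. Their corollary on proportional costs in fact needs a further hypothesis. With identity costs, $w^\star=(0,1)$, and subspaces spanned by $(-4,1)$ and $(1,1)$, the first group's equilibrium improvement is a positive multiple of $-1/34$.

The second line is economic theory. Our principal commits in advance, as in Bayesian persuasion [17], and seeks robustness to the agents' technology, as in [5]. Section 3 is an analogue of the Sonnenschein–Mantel–Debreu theorem (see [9]). Gabaix [13] observed that inattention destroys the symmetry of the Slutsky matrix.

The third line supplies our tools. Decomposing divergence-free fields into shears goes back to Andersén [2]. Our Fourier argument extends Eaton's characterization of spherical distributions [10] to a pair of random vectors. Realizing a measure through normals or gradients and then integrating by parts is the idea behind [8, 12, 18]. Section 4.3 uses a convexity theorem of Caselles et al. [6], together with a separation argument of the kind that Guo et al. [15] apply to directional total variations.

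## 2 Model and Preliminaries

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $B$ is the closed unit ball of $\mathbb R^d$. An agent with features $x$ has true quality $\langle w^\star,x\rangle$ and receives the score $\langle w,x\rangle$, where $w\in B$.

A *group* $g$ consists of a subspace $\mathcal S_g$, a cost $c_g$, and a best-response map $b_g$.

- Minimum-norm least squares on the scores of peers whose features span $\mathcal S_g$ yields the estimate $\Pi_gw$, where $\Pi_g$ is the orthogonal projection onto $\mathcal S_g$ [4]. The group is *fully informed* if $\mathcal S_g=\mathbb R^d$.
- Changing one's features by $z$ costs $c_g(z)\in[0,\infty]$. The cost is lower semicontinuous, vanishes exactly at $0$, and satisfies $c_g(z)/|z|\to\infty$ as $|z|\to\infty$. It need not be convex.
- The map $b_g$ is a Borel selection $b_g(v)\in\arg\max_z\{\langle v,z\rangle-c_g(z)\}$.

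The group's movement is
$$\Delta_g(w)=b_g(\Pi_gw).$$

The conjugate $\varphi_g(v)=\max_z\{\langle v,z\rangle-c_g(z)\}$ is finite and convex, and $b_g(v)\in\partial\varphi_g(v)$. Hence $b_g$ is locally bounded and *monotone*: $\langle b_g(v)-b_g(v'),v-v'\rangle\ge0$. Also $b_g(0)=0$.

A group is *regular* if $c_g$ is smooth and its Hessian lies between two positive multiples of $I$. By Legendre duality, the conjugates of regular costs are exactly the smooth functions $\varphi$ with such Hessian bounds and with $\varphi(0)=0$, $\nabla\varphi(0)=0$. In that case $b_g=\nabla\varphi_g$. A group is *quadratic* if $c_g(z)=\frac12z^\top A_gz$ with $A_g\succ0$, so that $\Delta_g(w)=A_g^{-1}\Pi_gw$. This is the case studied in [4].

The ground truth has a prior $\nu$ with finite first moment.

> **Protocol 1: Interaction with unknown groups**
> 1. Knowing only $\nu$, the principal commits to a policy, that is, a Markov kernel from $\mathbb R^d$ to $B$.
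> 2. Nature draws $w^\star\sim\nu$. The principal observes it and deploys $w$ according to the policy.
> 3. Each group $g$ estimates $w$ from its peers and moves by $\Delta_g(w)$.

One may think of $\nu$ as describing the many positions or products for which an institution maintains scoring rules.

**Definition 2.1.** The *improvement* of group $g$ is $\mathcal I_g=\mathbb E\langle w^\star,\Delta_g(w)\rangle$. The *rate* of a policy is its normalized alignment with the ground truth, $\alpha=\frac1d\mathbb E\langle w^\star,w\rangle$.

**Definition 2.2 (Do-No-Harm).** A policy *harms* $g$ if $\mathcal I_g<0$. It is *harmless* if it harms no group.

We call $\nu$ *centered* if its mean is $0$, *symmetric* if $w^\star$ and $-w^\star$ have the same law, and *full-dimensional* if it is not supported on an affine hyperplane. The *truthful* policy deploys $w^\star/|w^\star|$, or $0$ if $w^\star=0$. By monotonicity, it harms no fully informed group.

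## 3 Response Computation

We first determine which behaviors the principal has to guard against. The proofs for this section are in Appendix A.

### 3.1 Best Response of a Single Group

**Lemma 3.1.** *Write $\Delta_g=G_g+U_g$, where $G_g(w)=\Pi_gb_g(\Pi_gw)$. Then $G_g$ is the movement of a fully informed group, and is a subgradient of $\varphi_g\circ\Pi_g$. The field $U_g$ takes values in $\mathcal S_g^\perp$ and depends only on $\Pi_gw$.*

The field $U_g$ is the side effect of the group's effort on directions it knows nothing about. Strong convexity of the cost places almost no restriction on this side effect.

**Lemma 3.2.** *Let $a$ be a unit vector, $\mathcal S\subseteq a^\perp$ a subspace with projection $\Pi$, and $\theta\in\mathcal S$. Let $f:\mathbb R\to\mathbb R$ be smooth, with $f(0)=0$ and $f,f',f''$ bounded. For every $\varepsilon>0$, some regular group with subspace $\mathcal S$ has movement*
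$$\Delta_g(w)=\varepsilon\,\Pi w+f(\langle\theta,w\rangle)\,a .$$

### 3.2 Aggregate Response of a Population

A *population* is a measurable family of groups with a probability distribution $\pi$ such that $\int\sup_B|\Delta_g|\,d\pi<\infty$. Its *aggregate response* is $\Delta=\int\Delta_g\,d\pi$.

**Theorem 3.3.**

*(a) Every aggregate response equals $\nabla\Phi+U$ almost everywhere in the interior of $B$, with $\Phi$ convex and $\operatorname{div}U=0$ in the sense of distributions.*

*(b) Conversely, let $\Phi$ and $U$ be smooth on an open ball about the origin containing $B$, with $\nabla^2\Phi\succ0$, $\operatorname{div}U=0$ and $\nabla\Phi(0)+U(0)=0$. Fix $1\le k\le d-1$ and $0<\eta<1$. Then $\nabla\Phi+U$ is the aggregate response on $B$ of a population of regular groups, in which a fraction $\eta$ have $k$-dimensional subspaces and the rest are fully informed.*

Under transparency, the Jacobian of a smooth response is symmetric and positive semidefinite. Under peer learning, only the sign of its trace survives locally.

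**Corollary 3.4.** *(a) Every smooth field $\Delta$ with $\Delta(0)=0$ and $\operatorname{div}\Delta(0)>0$ is an aggregate response near $0$. (b) For every $w^\star\ne0$ and every smooth $F:\mathbb R^d\to\mathbb R$ with $F(0)=0$, some population of regular groups has $\langle w^\star,\Delta(w)\rangle=F(w)$ on $B$.*

These constructions may use badly conditioned costs. For quadratic groups we can say exactly how much conditioning is needed. Let $\|J\|_*$ denote the sum of the singular values of $J$.

**Theorem 3.5.** *The map $w\mapsto Jw$ is the aggregate response of quadratic groups whose cost matrices have condition number at most $\kappa$ if and only if*
$$\operatorname{tr}J\ \ge\ \frac{2\sqrt\kappa}{1+\kappa}\,\|J\|_* .$$
*In that case, $d$ groups with subspaces of dimension at most one suffice.*

## 4 Policy Analysis

We now turn to the principal. The proofs for this section are in Appendix B.

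### 4.1 Do-No-Harm

A policy can protect every quadratic group and still cause harm.

**Example 4.1.** Let $w^\star$ be uniform on $\{\pm e_1,\pm e_2\}\subset\mathbb R^2$. The truthful policy gives each quadratic group the improvement $\frac12\operatorname{tr}(A_g^{-1}\Pi_g)\ge0$. Now apply Lemma 3.2 with $\theta=(1,2)$, $a=(2,-1)/\sqrt5$, $\varepsilon=1$, and $f(t)=t^3$ on $[-3,3]$. The resulting regular group has $\mathcal I_g=\frac12-\frac3{\sqrt5}<0$.

All improvements are determined by one vector-valued measure.

**Definition 4.2.** The *flux* of a policy is
$$\mu(E)=\mathbb E\big[w^\star\,\mathbf 1\{w\in E,\ w\neq0\}\big].$$
A *potential* is a function $\psi$ of bounded variation on $\mathbb R^d$, vanishing outside $B$, whose distributional gradient satisfies $D\psi=-\mu$.

Since $\Delta_g(0)=0$, we have $\mathcal I_g=\int\langle\Delta_g,d\mu\rangle$. If the policy has a potential, integration by parts gives $\alpha=\int\psi$ and, for regular $g$,
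$$\mathcal I_g=\int\psi\,\operatorname{div}\Delta_g=\int\psi(w)\operatorname{tr}\!\big(\nabla^2\varphi_g(\Pi_gw)\,\Pi_g\big)\,dw. \tag{1}$$
A potential thus cancels the side effects, which are divergence-free. Our first main theorem says that every harmless policy works this way.

**Theorem 4.3.** *A policy is harmless if and only if it harms no fully informed group and has a potential. Moreover:*

*(a) If, for some $1\le k\le d-1$, the policy harms no regular group with a $k$-dimensional subspace, then it has a potential.*

*(b) Every policy with a nonnegative potential is harmless.*

The simplest nonnegative potential is $\lambda\mathbf 1_K$ for a convex body $K$. Its flux is $\lambda n\,\sigma_K$, where $\sigma_K$ is surface measure on $\partial K$ and $n$ is the outer unit normal. We therefore want a body whose normals are distributed like the ground truth.

The *surface area measure* $S_K$ is the image of $\sigma_K$ under $n$. Minkowski's theorem [19, Theorems 8.1.1 and 8.2.2] states that a finite Borel measure on the unit sphere, with centroid $0$ and not concentrated on a great subsphere, equals $S_K$ for a convex body $K$ with nonempty interior. The body is unique up to translation.

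**Definition 4.4 (Minkowski policy).** Let $q:\mathbb R^d\to[0,1]$ be a Borel function such that $\mathbb E[q(w^\star)w^\star]=0$ and the measure $q\nu$ is not concentrated on a hyperplane through $0$. On the unit sphere, define
$$\bar\nu(E)=\mathbb E\big[q(w^\star)\,|w^\star|\,\mathbf 1\{w^\star/|w^\star|\in E\}\big].$$
Translate and dilate the body given by Minkowski's theorem so that $0\in\operatorname{int}K$ and $K\subseteq B$. Then $\bar\nu=\lambda S_K$ for some $\lambda>0$.

If $w^\star\ne0$, then with probability $q(w^\star)$ the policy draws $w$ from the conditional law of $\sigma_K$ given $n(w)=w^\star/|w^\star|$. In all other cases it abstains by deploying $w=0$.

Whenever it does not abstain, this policy deploys a maximizer of $\langle w^\star,\cdot\rangle$ over $K$.

**Theorem 4.5.**

*(a) Suppose $\mathbb P(\langle\theta,w^\star\rangle>0)>0$ for every $\theta\ne0$. Then a Minkowski policy exists. It is harmless, and $\mathcal I_g>0$ for every regular group with $\mathcal S_g\ne\{0\}$. If the supposition fails, every harmless policy has $\mathcal I_g=0$ for all $g$.*

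*(b) If $\nu$ is centered and full-dimensional, one can take $q\equiv1$. If $\nu$ also has a density, this policy is almost surely deterministic.*

*(c) Let $\nu$ be centered and full-dimensional, and let $K$ be the body for $q\equiv1$. Suppose a harmless policy always maximizes $\langle w^\star,\cdot\rangle$ over a convex body $K'\subseteq B$ with $0\in\operatorname{int}K'$. Then $K'$ is a translate of a dilate of $K$. In particular, the truthful policy is harmless if and only if $\bar\nu$ is rotation invariant.*

In Example 4.1, $K$ is a square. On seeing $w^\star=e_1$, the principal deploys $(1,T)/\sqrt2$ with $T$ uniform on $[-1,1]$. A random weight on the irrelevant feature protects every group.

The guarantee does not require exact scores or exact optimization.

**Proposition 4.6.** *Let $\nu$ be centered and full-dimensional, and use the Minkowski policy with $q\equiv1$. For every symmetric $P\succeq0$, every $\zeta\in\mathbb R^d$, and every locally bounded monotone Borel map $b$,*
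$$\mathbb E\langle w^\star,b(Pw+\zeta)\rangle\ge0 .$$

The same bound holds conditionally when $(P,\zeta,b)$ is random and independent of $(w^\star,w)$. For example, ridge regression on a peer matrix $X$ with independent score noise has $P=(X^\top X+\gamma I)^{-1}X^\top X$. Principal component regression, and the naive and Bayesian estimates of [3], also have the form $Pw+\zeta$.

### 4.2 Equal Improvement Across Groups

In [4], equality is a stronger objective than do-no-harm, and disparity is bounded in terms of the overlap between groups. Once do-no-harm is required for all groups, overlap plays no role.

**Proposition 4.7.** *A policy harms no quadratic group if and only if $\mathbb E[w^\star w^\top]=\alpha I$ with $\alpha\ge0$. Under any such policy, and hence under any harmless policy, every quadratic group has*
$$\mathcal I_g=\alpha\operatorname{tr}(A_g^{-1}\Pi_g).$$

When $A_g=I$, the improvement is $\alpha\dim\mathcal S_g$. It depends only on how many linearly independent peers the group has. For any $A_g$, adding peers never lowers it.

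### 4.3 Optimal Improvement Across Groups

By Proposition 4.7, all quadratic groups weakly prefer a harmless policy with a higher rate. So does a principal who values alignment with $w^\star$. Let $\alpha^\star$ be the supremum of the rate over harmless policies. For a norm $h$, write $\operatorname{Per}_h(K)=\int h(n)\,d\sigma_K$.

Potentials can be complicated, but a single convex body achieves the optimum.

**Theorem 4.8.** *If $\nu$ is symmetric and full-dimensional, then*
$$\alpha^\star=\max_K\ \inf_h\ \frac{\operatorname{vol}(K)\,\mathbb E\,h(w^\star)}{\operatorname{Per}_h(K)},$$
*where $K$ ranges over origin-symmetric convex bodies in $B$ and $h$ ranges over norms. The rate $\alpha^\star$ is attained by a harmless policy whose potential is a multiple of $\mathbf 1_K$. Among harmless policies, it maximizes the improvement of every quadratic group simultaneously.*

Let $\alpha_{\rm quad}$ be the supremum of the rate over policies that harm no quadratic group. The next result measures the cost of dropping the quadratic assumption.

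**Theorem 4.9.** *For every symmetric full-dimensional prior, $\alpha^\star\ge\alpha_{\rm quad}/\sqrt d$. For the uniform prior on $\{\pm e_1,\dots,\pm e_d\}$, $\alpha^\star\le\sqrt3\,\alpha_{\rm quad}/\sqrt d$.*

### 4.4 Improvement Net of Effort

Theorem 4.5(a) excludes priors under which some feature is certainly beneficial. The obstacle is that minimum-norm learners default to the zero rule. The principal can remove it by supplying a better default, while keeping the deployed rule secret.

Suppose the principal publishes $m=\mathbb Ew^\star$, and agents choose the least-squares fit nearest to $m$. Group $g$ then moves by
$$z_g=b_g\big(m+\Pi_g(w-m)\big).$$
A group that ignored its peers and responded to $m$ would have expected improvement, net of cost, equal to $\varphi_g(m)\ge0$.

**Theorem 4.10.** *Let $\nu$ be full-dimensional with $|m|<1$. There is a policy, depending only on $\nu$, under which every regular group with $\mathcal S_g\neq\{0\}$ satisfies*
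$$\mathbb E\big[\langle w^\star,z_g\rangle-c_g(z_g)\big]>\varphi_g(m).$$

## 5 Conclusion

Information discrepancy adds a divergence-free component to the response of a population. A principal who does not know the groups can avoid harm in expectation only by cancelling that component, and Minkowski's theorem provides a way to do so from the prior alone.

The results have several limitations. They require a known prior and do not protect against every realization of $w^\star$. The necessity of a potential uses costs of unbounded condition number, so a bound on conditioning may allow higher rates. A harmless rule can be far from $w^\star$, and we measure this by alignment rather than by prediction error on modified features. Finally, we prove Theorems 4.8 and 4.9 only for symmetric priors. Extending them to all centered priors remains open.

## A Supplementary Material for Section 3

### A.1 Omitted Proofs from Subsection 3.1

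**Proof of Lemma 3.1.** Define $\tilde c(y)=\min\{c_g(z):\Pi_gz=y\}$ for $y\in\mathcal S_g$, and $\tilde c=\infty$ elsewhere. The sublevel sets of $c_g$ are compact. Hence the minimum is attained, and $\tilde c$ is lower semicontinuous and vanishes only at $0$. It is superlinear because $|z|\ge|\Pi_gz|$. Moreover,
$$\max_y\{\langle w,y\rangle-\tilde c(y)\}=\max_z\{\langle\Pi_gw,z\rangle-c_g(z)\}=\varphi_g(\Pi_gw),$$
and $y=G_g(w)$ attains the maximum. This proves the claims about $G_g$. The remaining claims follow from $U_g(w)=(I-\Pi_g)b_g(\Pi_gw)$. ∎

**Proof of Lemma 3.2.** Let $L>0$ bound $|f|$, $|\theta||f'|$ and $|\theta|^2|f''|$. Put $\delta=\varepsilon/(4L)$, $M=8L^2/\varepsilon$, and
$$\varphi(v)=\frac\varepsilon2|v|^2+\frac M2\langle a,v\rangle^2+\delta\sin\!\Big(\frac{\langle a,v\rangle}{\delta}\Big)f(\langle\theta,v\rangle).$$
The Hessian of $\varphi$ is bounded. For $z\in\mathbb R^d$ and $t=\langle a,z\rangle$,
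$$z^\top\nabla^2\varphi\,z\ge(\varepsilon-\delta L)|z|^2+(M-L/\delta)t^2-2L|t||z|\ge\frac\varepsilon2|z|^2,$$
where we used $2L|t||z|\le\frac\varepsilon4|z|^2+\frac{4L^2}\varepsilon t^2$.

For $v\perp a$ we have $\nabla\varphi(v)=\varepsilon v+f(\langle\theta,v\rangle)a$. In particular $\nabla\varphi(0)=0$, and also $\varphi(0)=0$. So $\varphi$ is the conjugate of a regular cost. Taking $v=\Pi w$ and using $\langle\theta,\Pi w\rangle=\langle\theta,w\rangle$ finishes the proof. ∎

### A.2 Omitted Proofs from Subsection 3.2

**Proof of Theorem 3.3.** (a) On $B$ we have $0\le\varphi_g(\Pi_gw)\le|\Delta_g(w)|$. Thus $\Phi=\int\varphi_g\circ\Pi_g\,d\pi$ is finite and convex there. By Lemma 3.1, $\int G_g\,d\pi$ is a subgradient of $\Phi$, so it equals $\nabla\Phi$ almost everywhere.

In an orthonormal basis adapted to $\mathcal S_g$, the $i$th coordinate of $U_g$ does not depend on the $i$th variable. So $\operatorname{div}U_g=0$, and by Fubini's theorem the same holds for $U=\int U_g\,d\pi$.

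(b) Moving the constant $U(0)$ into $\nabla\Phi$, we may assume $U(0)=\nabla\Phi(0)=0$ and $\Phi(0)=0$. Let $\chi$ be a smooth cutoff, compactly supported in the given open ball and equal to $1$ on $rB$ for some $r>1$.

*Extending $U$.* Define the antisymmetric matrix field
$$\Omega_{ij}(w)=\int_0^1t^{d-2}\big(U_i(tw)w_j-U_j(tw)w_i\big)\,dt .$$
Since $\operatorname{div}U=0$,
$$\sum_j\partial_j\Omega_{ij}=\int_0^1\frac{d}{dt}\big(t^{d-1}U_i(tw)\big)dt=U_i(w).$$
Hence $\tilde U_i=\sum_j\partial_j(\chi\Omega_{ij})$ defines a smooth, compactly supported, divergence-free field equal to $U$ on $B$.

*The partially informed groups.* Fourier inversion and $\tilde U(0)=0$ give
$$\tilde U(w)=\int\big[p_1(\xi)(\cos\langle\xi,w\rangle-1)+p_2(\xi)\sin\langle\xi,w\rangle\big]d\xi .$$
Here $p_1,p_2$ are integrable real vector fields, orthogonal to $\xi$ because $\operatorname{div}\tilde U=0$.

Let $Z=\int(|p_1|+|p_2|)$. Sample $(\xi,j)$ with density $|p_j(\xi)|/Z$, and set $a=p_j(\xi)/|p_j(\xi)|$. Then
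$$\tilde U(w)=\mathbb E[f(\langle\xi,w\rangle)a],$$
where $f$ is $Z(\cos-1)$ or $Z\sin$ according to $j$. If $Z=0$, take $f=0$ and any orthonormal $\xi,a$.

By Gram–Schmidt, choose measurably a $k$-dimensional subspace containing $\xi$ and orthogonal to $a$, with projection $\Pi$. Lemma 3.2 gives a regular group with movement $\varepsilon\Pi w+f(\langle\xi,w\rangle)a/\eta$. These movements are uniformly bounded on $B$. With total mass $\eta$, the groups contribute $\eta\varepsilon\,\mathbb E[\Pi]w+U(w)$ on $B$.

*The fully informed group.* It remains to realize $\nabla\Phi_0$ on $B$, where
$$\Phi_0(w)=\frac{\Phi(w)-\frac{\eta\varepsilon}2w^\top\mathbb E[\Pi]w}{1-\eta}.$$
For small $\varepsilon$, the Hessian of $\Phi_0$ is positive definite on $rB$. Let $\rho$ be smooth and convex, zero on $(-\infty,1]$, with $\rho'>0$ on $(1,\infty)$, and eventually affine. The Hessian of $\rho(|w|^2)$ is bounded, positive semidefinite, and at least $2\rho'(r^2)I$ outside $rB$. For large $M$, the function $\chi\Phi_0+M\rho(|w|^2)$ is therefore the conjugate of a regular cost. Its gradient is $\nabla\Phi_0$ on $B$. ∎

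**Proof of Corollary 3.4.** (a) Solve the Poisson equation $\operatorname{tr}\nabla^2\Phi=\operatorname{div}\Delta$ near $0$. After adding a harmonic quadratic, $\nabla^2\Phi(0)=\frac1d\operatorname{div}\Delta(0)\,I\succ0$. The field $U=\Delta-\nabla\Phi$ is divergence-free. The proof of Theorem 3.3(b) now applies with $B$ replaced by a small ball about $0$.

(b) Rotating coordinates and rescaling $F$, assume $w^\star=e_1$. Set
$$U_1=F-w_1,\qquad U_2=-\int_0^{w_2}\partial_1U_1(w_1,t,w_3,\dots,w_d)\,dt,$$
and $U_i=0$ for $i>2$. Then $\operatorname{div}U=0$ and $U(0)=0$. Apply Theorem 3.3(b) with $\Phi=|w|^2/2$. ∎

**Proof of Theorem 3.5.** Let $\gamma=2\sqrt\kappa/(1+\kappa)$.

*Necessity.* Suppose $C=A_g^{-1}$ has spectrum in $[\ell,\kappa\ell]$. For a unit vector $u$, the relation $(C-\ell I)(\kappa\ell I-C)\succeq0$ gives Kantorovich's inequality:
$$(1+\kappa)\ell\langle u,Cu\rangle\ge|Cu|^2+\kappa\ell^2\ge2\sqrt\kappa\,\ell\,|Cu|.$$
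That is, $\operatorname{tr}(Cuu^\top)\ge\gamma\|Cuu^\top\|_*$. Sum over an orthonormal basis of $\mathcal S_g$, average over groups, and use the triangle inequality.

*Sufficiency.* Let $J\ne0$ and $\rho=\operatorname{tr}J/\|J\|_*\in[\gamma,1]$. The singular value decomposition gives $J=XY^\top$, where $X^\top X=Y^\top Y=\Lambda$ is the diagonal matrix of singular values.

The matrix $X^\top Y-\rho\Lambda$ has trace zero. Its quadratic form therefore vanishes on some orthonormal basis $o_1,\dots,o_d$: choose a unit zero of the form and recurse on its orthogonal complement. With $x_i=Xo_i$ and $y_i=Yo_i$,
$$J=\sum_ix_iy_i^\top,\qquad|x_i|=|y_i|=:r_i,\qquad\langle x_i,y_i\rangle=\rho r_i^2 .$$

If $r_i>0$, put $u=y_i/r_i$ and write $x_i/r_i=\rho u+su'$, with $u'\perp u$ a unit vector and $s=\sqrt{1-\rho^2}\le\frac{\kappa-1}{\kappa+1}$. Let $C_i$ have matrix
$$\begin{pmatrix}\rho&s\\ s&(1+s^2)/\rho\end{pmatrix}$$
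in the basis $(u,u')$, and be the identity on the orthogonal complement. The eigenvalues $(1\pm s)/\rho$ of this block have product $1$ and ratio at most $\kappa$.

The group with subspace $\mathbb Ru$ and $A_i^{-1}=dr_i^2C_i$ has response matrix $d\,x_iy_i^\top$. Give it mass $1/d$. If $r_i=0$, or if $J=0$, use the subspace $\{0\}$. ∎

## B Supplementary Material for Section 4

We use the standard compactness, slicing, coarea, trace and Poincaré theorems for functions of bounded variation (BV) [1, Chapter 3].

### B.1 Omitted Proofs from Subsection 4.1

**Lemma B.1.** *Let $\psi\ge0$ be a compactly supported BV function. For $P,\zeta,b$ as in Proposition 4.6,*
$$-\int\langle b(Pw+\zeta),dD\psi(w)\rangle\ge0.$$

*Proof.* Let $e$ be a unit eigenvector of $P$, with eigenvalue $p\ge0$. For $y\perp e$, put
$$\psi_y(t)=\psi(y+te),\qquad\beta_y(t)=\langle e,b(Py+\zeta+tpe)\rangle .$$
By monotonicity of $b$, the function $\beta_y$ is nondecreasing. By slicing, the $e$-coordinate contributes
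$$\int_{e^\perp}\int\beta_y\,d(-D\psi_y)\,dy$$
to the integral in the lemma.

For almost every $y$, the measure $-D\psi_y$ has compact support and total mass zero. It gives the half-lines $(t,\infty)$ and $[t,\infty)$ the nonnegative masses $\psi_y(t+)$ and $\psi_y(t-)$. Every superlevel set of $\beta_y$ is such a half-line, or is empty, or is $\mathbb R$. The layer-cake formula gives $\int\beta_y\,d(-D\psi_y)\ge0$. Now sum over an orthonormal eigenbasis of $P$. ∎

**Proof of Theorem 4.3.** Part (b) is Lemma B.1 with $P=\Pi_g$, $\zeta=0$ and $b=b_g$.

For (a), fix $\xi\ne0$ and a unit vector $a\perp\xi$. Choose a $k$-dimensional subspace containing $\xi$ and orthogonal to $a$. Apply Lemma 3.2 to both $f$ and $-f$, and let $\varepsilon\to0$. Since none of these groups is harmed,
$$\int f(\langle\xi,w\rangle)\,\langle a,d\mu(w)\rangle=0 .$$
Take $f=\cos-1$ and $f=\sin$. With $\hat\mu(\xi)=\int e^{i\langle\xi,w\rangle}d\mu$, we obtain
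$$a^\top\big(\hat\mu(\xi)-\mu(\mathbb R^d)\big)=0\qquad\text{whenever }a\perp\xi. \tag{2}$$

We first show that $\mu(\mathbb R^d)=0$. Replace $\xi$ by $t\xi$ in (2), average over $t\in[-T,T]$, and let $T\to\infty$. Dominated convergence gives $a^\top\mu(\xi^\perp)=a^\top\mu(\mathbb R^d)$. Since $\mu$ has no atom at $0$, Fubini's theorem gives $|\mu|(\xi^\perp)=0$ for almost every $\xi$. So $\mu(\mathbb R^d)$ is parallel to almost every $\xi$, and it vanishes because $d\ge2$.

Equation (2) now says that $\hat\mu(\xi)\in\mathbb C\xi$. Hence $\partial_i\mu_j=\partial_j\mu_i$ for all $i,j$. The mollification of $\mu$ at scale $s$ is therefore $-\nabla\psi_s$ for a smooth function $\psi_s$. This function is constant on the connected set $\mathbb R^d\setminus(1+s)B$, and we take the constant to be $0$.

Since $\|\nabla\psi_s\|_{L^1}\le|\mu|(\mathbb R^d)$, the Poincaré inequality and BV compactness give a subsequential $L^1$ limit $\psi$ as $s\to0$. This limit is a potential. We have proved (a), and with it the "only if" direction.

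For the "if" direction, let $\psi$ be a potential and fix any group $g$. By Lemma 3.1 and the hypothesis on fully informed groups, $\int\langle G_g,d\mu\rangle\ge0$. For $a\perp\mathcal S_g$ and any smooth scalar function $F$,
$$\int F(\Pi_gw)\langle a,d\mu\rangle=\int\psi\,\partial_a(F\circ\Pi_g)=0 .$$
Thus the image of $\langle a,\mu\rangle$ under $\Pi_g$ is the zero measure, and the left side vanishes for every locally bounded Borel $F$. Take $F=\langle a,b_g\rangle$ and sum over an orthonormal basis of $\mathcal S_g^\perp$. This gives $\int\langle U_g,d\mu\rangle=0$, so $\mathcal I_g\ge0$. ∎

**Lemma B.2.** *Let $E$ be a Borel set with $\mathbb P(w^\star\in E,\ \langle\theta,w^\star\rangle>0)>0$ for all $\theta\neq0$. Then some $q$ as in Definition 4.4 vanishes outside $E$.*

*Proof.* The function
$$y\mapsto\mathbb E\big[\mathbf 1_E(w^\star)\log(1+e^{\langle y,w^\star\rangle})\big]$$
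is finite and differentiable. It dominates $\mathbb E[\mathbf 1_E(w^\star)\langle y,w^\star\rangle_+]$, which is at least a positive multiple of $|y|$ by compactness of the sphere. So it has a minimizer $y$.

Set $q(x)=\mathbf 1_E(x)/(1+e^{-\langle y,x\rangle})$. The first-order condition is $\mathbb E[q(w^\star)w^\star]=0$. Since $q>0$ on $E$, the measure $q\nu$ is not concentrated on a hyperplane through $0$. ∎

**Proof of Theorem 4.5.** (a) Lemma B.2 with $E=\mathbb R^d$ gives a Minkowski policy. Let $\sigma_K(\cdot\mid\theta)$ be the conditional law of $\sigma_K$ given $n=\theta$. For any bounded Borel field $F$,
$$\int\langle F,d\mu\rangle=\iint\langle\theta,F(w)\rangle\,\sigma_K(dw\mid\theta)\,\bar\nu(d\theta)=\lambda\int\langle n,F\rangle\,d\sigma_K .$$
By the divergence theorem, $\lambda\mathbf 1_K$ is a potential. Theorem 4.3(b) gives harmlessness, and (1) gives strict improvement.

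Conversely, suppose $\langle\theta,w^\star\rangle\le0$ almost surely for some $\theta\ne0$. Let $\psi$ be the potential of a harmless policy. The measure $\langle\theta,\mu\rangle=-\partial_\theta\psi$ is nonpositive and has total mass zero, so it vanishes. As $\psi$ has compact support, $\psi=0$. Hence $\mu=0$ and every improvement is zero.

(b) The choice $q\equiv1$ satisfies Definition 4.4. The support function of $K$ is differentiable almost everywhere, and at each point of differentiability the maximizer over $K$ is unique.

(c) The flux is supported on $\partial K'$. The potential is therefore constant on the interior of $K'$ and zero on its connected exterior. So $\mu=\lambda'n\,\sigma_{K'}$ for some real $\lambda'$.

Let $N$ be the set of boundary points without a unique normal. It is $\sigma_{K'}$-null, so
$$\mathbb E\big[\langle w^\star,w\rangle\mathbf 1\{w\in N\}\big]=\int_N\langle w,d\mu\rangle=0 .$$
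Because $0\in\operatorname{int}K'$, we have $\langle w^\star,w\rangle>0$ whenever $w^\star\neq0$. Almost surely on that event, $w\notin N$, and hence $w^\star=|w^\star|\,n(w)$. It follows that
$$\bar\nu(E)=\int_{n^{-1}(E)}\langle n,d\mu\rangle=\lambda'S_{K'}(E).$$
Thus $\lambda'>0$, and uniqueness in Minkowski's theorem identifies $K'$. The truthful policy is the case $K'=B$. Conversely, if $\bar\nu$ is rotation invariant, the truthful policy is the Minkowski policy with $K=B$. ∎

**Proof of Proposition 4.6.** With $q\equiv1$, we have $w\ne0$ whenever $w^\star\ne0$. The expectation therefore equals $\int\langle b(Pw+\zeta),d\mu\rangle$. Apply Lemma B.1. ∎

### B.2 Omitted Proofs from Subsection 4.2

**Proof of Proposition 4.7.** Let $M=\mathbb E[w^\star w^\top]$. A quadratic group has $\mathcal I_g=\operatorname{tr}(A_g^{-1}\Pi_gM^\top)$. This gives sufficiency and the formula.

For necessity, take orthonormal vectors $\theta,a$, the subspace $\mathbb R\theta$, and
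$$A_g^{-1}=\varepsilon I\pm(a\theta^\top+\theta a^\top)+\varepsilon^{-1}aa^\top\succ0 .$$
Then $0\le\mathcal I_g=\varepsilon\,\theta^\top M\theta\pm a^\top M\theta$. Letting $\varepsilon\to0$ gives $a^\top M\theta=0$. Every vector is thus an eigenvector of $M$, so $M$ is a multiple of $I$. The multiple is $\operatorname{tr}M/d=\alpha$, and the same inequality gives $\alpha\ge0$. ∎

### B.3 Omitted Proofs from Subsection 4.3

For a norm $h$ and a BV function $\psi$, let
$$\operatorname{TV}_h(\psi)=\int h\Big(\frac{dD\psi}{d|D\psi|}\Big)\,d|D\psi|,\qquad\operatorname{Per}_h(E)=\operatorname{TV}_h(\mathbf 1_E).$$
This is convex and lower semicontinuous in $\psi$, and linear in $h$. The coarea formula reads $\operatorname{TV}_h(\psi)=\int\operatorname{Per}_h(\{\psi>t\})\,dt$.

We use the following published result.

**Theorem B.3 (Caselles, Chambolle, Moll and Novaga [6]).** *Let $h$ be a norm and $W$ the body with support function $h$. Let $C$ be a convex body that is a union of translates of $rW$ for some $r>0$. If $v>\inf_{E\subseteq C}\operatorname{Per}_h(E)/\operatorname{vol}(E)$, then*
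$$\operatorname{Per}_h(E)-v\operatorname{vol}(E)$$
*has a unique minimizer over $E\subseteq C$, up to null sets, and this minimizer is convex.*

Call a norm $h$ *smooth* if it is $C^\infty$ away from $0$ and $h-\varepsilon|\cdot|$ is convex for some $\varepsilon>0$. Smooth norms are dense among norms and closed under positive combinations. If $h$ is smooth, then $|\cdot|-rh$ is convex for small $r$. So $rW$ is a Minkowski summand of $B$, and Theorem B.3 applies with $C=B$.

We also need a compactness fact. Consider convex bodies in $B$ with bounded ratio of Euclidean perimeter to volume. By the isoperimetric inequality, their volumes are bounded below. By Blaschke's selection theorem, any sequence of them has a subsequence converging to a convex body with nonempty interior. Volume and every $\operatorname{Per}_h$ converge along that subsequence [19].

**Lemma B.4.** *For every BV probability density $\rho$ vanishing outside $B$, there is an origin-symmetric convex body $K\subseteq B$ such that*
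$$\frac{\operatorname{Per}_h(K)}{\operatorname{vol}(K)}\le\operatorname{TV}_h(\rho)\qquad\text{for all norms }h.$$

*Proof.* Let $h_1=|\cdot|,h_2,\dots$ be a dense sequence of smooth norms, and put $t_j=\operatorname{TV}_{h_j}(\rho)>0$. Fix $N$. Let $\mathcal P$ be the convex set of bounded BV probability densities vanishing outside $B$, and define
$$F_j(\psi)=\operatorname{TV}_{h_j}(\psi)/t_j+\delta\|\psi\|_\infty,\qquad v=\inf_{\psi\in\mathcal P}\max_{j\le N}F_j(\psi).$$
Truncation does not increase $\operatorname{TV}_h$. By truncating $\rho$ at a high level, renormalizing, and then choosing $\delta>0$ small, we ensure $v\le1+1/N$. By BV compactness and lower semicontinuity, the infimum is attained at some $\psi$.

The convex set
$$\{y\in\mathbb R^N:\text{for some }\psi'\in\mathcal P,\ y_j\ge F_j(\psi')\text{ for all }j\}$$
is disjoint from $\{y:\max_jy_j<v\}$. Separation gives weights $\lambda_j\ge0$, summing to $1$, such that $\sum_j\lambda_jF_j\ge v$ on $\mathcal P$. For the smooth norm $h=\sum_j\lambda_jh_j/t_j$, this says
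$$\operatorname{TV}_h(\psi')+\delta\|\psi'\|_\infty\ge v\qquad\text{for all }\psi'\in\mathcal P,$$
with equality at $\psi$.

Taking $\psi'=\mathbf 1_E/\operatorname{vol}(E)$ shows that $\operatorname{Per}_h(E)-v\operatorname{vol}(E)\ge-\delta$ for every $E\subseteq B$. By the coarea formula, equality at $\psi$ means
$$\int_0^{\|\psi\|_\infty}\Big(\operatorname{Per}_h(\{\psi>t\})-v\operatorname{vol}(\{\psi>t\})+\delta\Big)dt=0 .$$
So almost every one of these level sets minimizes $\operatorname{Per}_h-v\operatorname{vol}$, with value $-\delta$.

Since this value is negative, $v$ satisfies the hypothesis of Theorem B.3. The level sets therefore coincide with a single convex body $K_N$, which is origin-symmetric by uniqueness. Hence $\psi=\mathbf 1_{K_N}/\operatorname{vol}(K_N)$, and
$$\operatorname{Per}_{h_j}(K_N)/\operatorname{vol}(K_N)\le(1+1/N)\,t_j\qquad(j\le N).$$
A subsequential limit $K$ satisfies the claimed inequality for every $h_j$, and by density for every norm. ∎

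**Proof of Theorem 4.8.** For $\alpha>0$ and an origin-symmetric convex body $K\subseteq B$, consider the condition
$$\alpha\operatorname{Per}_h(K)\le\operatorname{vol}(K)\,\mathbb E\,h(w^\star)\qquad\text{for all norms }h. \tag{3}$$

*From a policy to a body.* Let a harmless policy have rate $\alpha>0$ and potential $\psi$. Jensen's inequality gives
$$\operatorname{TV}_h(\psi)=\mathbb E\big[h(\mathbb E[w^\star\mid w])\,\mathbf 1\{w\ne0\}\big]\le\mathbb E\,h(w^\star).$$
The positive part satisfies $\operatorname{TV}_h(\psi_+)\le\operatorname{TV}_h(\psi)$ and $\int\psi_+\ge\alpha$. Applying Lemma B.4 to $\psi_+/\int\psi_+$ gives a body satisfying (3).

Theorem 4.5 gives $\alpha^\star>0$, and clearly $\alpha^\star\le\mathbb E|w^\star|/d$. Take policies with rates tending to $\alpha^\star$. The compactness fact yields a body satisfying (3) with $\alpha=\alpha^\star$.

*From a body to a policy.* Suppose (3) holds, and put
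$$\mu_0=\frac{\alpha}{\operatorname{vol}(K)}\,n\,\sigma_K.$$
We realize $\mu_0$ by a separation argument in the style of Strassen [20].

Let $\mathcal M$ be the set of measures $\mathbb E[w^\star\mathbf 1\{w\in\cdot\}]$ arising from policies. It is convex. It is also weak-* compact, because the laws on $\mathbb R^d\times B$ with first marginal $\nu$ form a weakly compact set on which $|w^\star|$ is uniformly integrable.

For continuous $F:B\to\mathbb R^d$, let $h_F(z)=\max_{w\in B}\langle z,F(w)\rangle$. Selecting a maximizer measurably shows that
$$\max_{\mu'\in\mathcal M}\int\langle F,d\mu'\rangle=\mathbb E\,h_F(w^\star).$$
The even part of $h_F$ is a seminorm, and (3) extends to seminorms by taking limits. Since both $K$ and $\nu$ are symmetric,
$$\int\langle F,d\mu_0\rangle\le\frac\alpha{\operatorname{vol}(K)}\int h_F(n)\,d\sigma_K\le\mathbb E\,h_F(w^\star).$$
By the Hahn–Banach theorem, $\mu_0\in\mathcal M$.

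As $\mu_0$ has no atom at $0$, it is the flux of the corresponding policy. That policy has potential $\alpha\mathbf 1_K/\operatorname{vol}(K)$, so it is harmless and has rate $\alpha$. The two directions prove the formula and attainment. Simultaneous optimality follows from Proposition 4.7. ∎

**Proof of Theorem 4.9.** *Lower bound.* Let $z$ be the output of a policy of rate $\alpha$ that harms no quadratic group. By Proposition 4.7, $\mathbb E[w^\star z^\top]=\alpha I$. Multiplying the pair $(w^\star,z)$ by an independent random sign preserves both $\nu$ and this identity. We may therefore assume the pair is symmetric.

Let $\omega$ be the uniform probability measure on the unit sphere, and put $s=\int|u_1|\,d\omega\le d^{-1/2}$. Given $z$, draw $w$ from the measure $\frac2s\langle z,u\rangle_+\,\omega(du)$, which has mass $|z|\le1$. With the remaining probability, set $w=0$. By symmetry, the flux is
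$$\frac2s\,\mathbb E[w^\star\langle z,u\rangle_+]\,\omega(du)=\frac1s\,\mathbb E[w^\star\langle z,u\rangle]\,\omega(du)=\frac\alpha s\,u\,\omega(du).$$
Its potential is a nonnegative multiple of $\mathbf 1_B$, so the policy is harmless. Its rate is $\alpha/(ds)\ge\alpha/\sqrt d$.

*Upper bound.* For the uniform prior on $\{\pm e_i\}$, every rate is at most $1/d$. The truthful policy attains this rate and harms no quadratic group, so $\alpha_{\rm quad}=1/d$.

Let $K$ satisfy (3) with $\alpha=\alpha^\star$. Let $X$ be uniform on $K$, and let $\ell_i$ be the length of the chord of $K$ through $X$ in direction $e_i$. For the seminorm $h(z)=|z_i|$, the quantity $\operatorname{Per}_h(K)$ is twice the $(d-1)$-volume of the projection of $K$ onto $e_i^\perp$. Therefore
$$\mathbb E[1/\ell_i]=\frac{\operatorname{Per}_h(K)}{2\operatorname{vol}(K)}\le\frac1{2d\alpha^\star}.$$
Given the other coordinates, $X_i$ is uniform on an interval of length $\ell_i$. By Jensen's inequality,
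$$\mathbb EX_i^2\ge\frac{\mathbb E\ell_i^2}{12}\ge\frac{(d\alpha^\star)^2}3.$$
Summing over $i$ and using $|X|\le1$ gives $\alpha^\star\le\sqrt3\,d^{-3/2}$. ∎

### B.4 Omitted Proofs from Subsection 4.4

**Lemma B.5.** *Let $K$ be a convex body with $0\in\operatorname{int}K$. There is a constant $C_K>0$ such that every smooth field $F$ with $F(0)=0$ and symmetric positive semidefinite Jacobian satisfies*
$$\int|F|\,d\sigma_K\le C_K\int_K\operatorname{div}F.$$

*Proof.* Let $p$ be the average of $F$ over $K$. The norm of the Jacobian is at most its trace. The trace and Poincaré inequalities therefore give
$$\int|F-p|\,d\sigma_K+\int_K|F-p|\le C\int_K\operatorname{div}F,$$
with $C$ depending only on $K$.

It remains to bound $|p|$. Choose $r>0$ with $rB\subseteq K$. The hypotheses imply $\langle F(x),x\rangle\ge0$. Hence $|F(x)-p|\ge|p|/2$ on the set
$$\{x\in rB:\langle x,p\rangle\le-|x||p|/2\}.$$
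The volume of this set is bounded below by a positive constant depending only on $r$ and $d$. So $|p|$ is at most a constant times $\int_K|F-p|$, and the lemma follows. ∎

**Proof of Theorem 4.10.** The vector $u^\star=w^\star-m$ is centered and full-dimensional, so
$$2\delta:=\min_{|\theta|=1}\mathbb E\langle\theta,u^\star\rangle_+>0.$$
Thus $\mathbb E[\langle\theta,u^\star\rangle_+\mathbf 1\{|u^\star|\ge\delta\}]\ge\delta$ for every unit $\theta$. By Lemma B.2, there is a Minkowski policy for $u^\star$ that abstains whenever $|u^\star|<\delta$.

Let $u\in\partial K\cup\{0\}$ be its output and $\lambda n\,\sigma_K$ its flux. On $\{u\neq0\}$ we have $\langle u^\star,n(u)\rangle=|u^\star|\ge\delta$. Hence the law of $u$, restricted to $\partial K$, is at most $(\lambda/\delta)\sigma_K$. Deploy
$$w=m+\varepsilon u,\qquad\varepsilon=\min\{1-|m|,\ \delta/(2C_K)\}.$$

Fix a regular group with $\mathcal S_g\ne\{0\}$. Put $v=m+\varepsilon\Pi_gu$, $z_0=b_g(m)$, and $H(u)=b_g(v)-z_0$. Since $z_g=b_g(v)$ is a best response to $v$,
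$$\langle v,z_g\rangle-c_g(z_g)\ge\langle v,z_0\rangle-c_g(z_0).$$
Rearranging,
$$\langle w^\star,z_g\rangle-c_g(z_g)\ge\langle w^\star,z_0\rangle-c_g(z_0)+\langle u^\star-\varepsilon\Pi_gu,H(u)\rangle. \tag{4}$$
The first two terms on the right have total expectation $\varphi_g(m)$. Since $H(0)=0$, the divergence theorem gives
$$\mathbb E\langle u^\star,H(u)\rangle=\lambda\int_K\operatorname{div}H.$$

The field $F=\Pi_gH$ vanishes at $0$ and has Jacobian $\varepsilon\Pi_g\nabla^2\varphi_g(v)\Pi_g\succeq0$. Also $\operatorname{div}F=\operatorname{div}H>0$. By Lemma B.5 and $|u|\le1$,
$$\varepsilon\,\mathbb E\langle\Pi_gu,H(u)\rangle\le\frac{\varepsilon\lambda}\delta\int|F|\,d\sigma_K\le\frac\lambda2\int_K\operatorname{div}H .$$
Taking expectations in (4), we conclude that
$$\mathbb E\big[\langle w^\star,z_g\rangle-c_g(z_g)\big]\ge\varphi_g(m)+\frac\lambda2\int_K\operatorname{div}H>\varphi_g(m).\qquad∎$$
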